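# Differential learning beats the Monte Carlo rate for high-dimensional nonlinear backward stochastic differential equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential learning schemes for backward stochastic differential equations (BSDEs) use the derivatives of the driver and the terminal condition in addition to their values. We determine how much this information is worth for nonlinear BSDEs with Barron-regular solutions. We construct a neural network scheme that uses $n$ differential labels and computes $(Y_0,Z_0)$ with root mean squared error $n^{-1+o(1)}$, which doubles the Monte Carlo exponent. It recovers the processes $(Y,Z,\Gamma)$ at the rate $n^{-1/2}$, up to logarithms. No constant depends on the dimension $d$, and both exponents are optimal among all adaptive randomized algorithms. In contrast, if $d\ge10n$, every algorithm that uses $n$ values has error at least of order $n^{-1/2}$ for $Y_0$, and of order one for $Z_0$ and $\Gamma$. The main tool is a new differential loss, organized along the principal directions of the gradient labels, whose generalization error depends on neither the dimension nor the network width. The results count evaluations of the data and assume that the loss is nearly minimized.

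**Keywords** *backward stochastic differential equations, differential learning, high-dimensional problems, Barron functions, sample complexity, lower bounds*

## 1 Introduction

This paper studies the value of derivative information for solving the BSDE

$$
Y_t=g(W_T)+\int_t^T f(s,W_s,Y_s,Z_s)\,ds-\int_t^T Z_s\cdot dW_s,\qquad t\in[0,T],\tag{1}
$$

where $W$ is a $d$-dimensional Brownian motion, $f$ is the driver and $g$ is the terminal condition. Forward processes with constant coefficients, such as Black–Scholes log-prices, can be absorbed into $f$ and $g$. In finance, $Y$ is a price, $Z$ is its delta hedge, and the spatial derivative $\Gamma$ of $Z$ governs second-order hedging [9].

For large $d$, equation (1) is commonly solved with neural networks [8, 17]. These schemes are trained on values of $f$ and $g$. Reverse-mode automatic differentiation supplies the gradients as well, at a constant multiple of the cost [13]. Sobolev training [7] and differential machine learning [16] use these gradients as further labels. Related losses for nonlinear equations appear in [22, 24].

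Kapllani and Teng [19, 20] train on (1) and its Malliavin derivative together. They report markedly better approximations of $Z$ and $\Gamma$, and in high dimension also of $Y$. The error bound in [19] assumes exact expectations, so it does not say how many labels are needed. It also leaves open whether a better value-based scheme could do equally well.

We settle both questions for BSDEs with Barron regularity, the usual setting for dimension-free approximation by shallow networks [1]. The table gives worst-case mean squared errors with $n$ labels. The upper bounds hold for every $d$, the lower bounds hold for $d\ge10n$, and all constants are independent of $d$.

| Quantity | Values, any algorithm | Differential labels, our scheme | Differential labels, any algorithm |
|---|---|---|---|
| $Y_0$ | $\ge c/n$ | $\le n^{-2}e^{C\sqrt{\log n}}$ | $\ge c/n^2$ |
| $(Y_0,Z_0)$ | $\ge c$ | $\le n^{-2}e^{C\sqrt{\log n}}$ | $\ge c/n^2$ |
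| $\Gamma_0$, or the processes $(Y,Z,\Gamma)$ | $\ge c$ | $\le C\log^6 n/n$ | $\ge c/n$ |

Thus a price with accuracy $\varepsilon$ needs $\varepsilon^{-1-o(1)}$ differential labels, but at least $c\varepsilon^{-2}$ values. Such a comparison of exponents must be uniform in $d$, since $O(d)$ values reproduce a gradient by finite differences. For budgets between $d$ and $e^{cd}$, we show that this factor $d$ is necessary for learning the processes from values of finite precision, up to logarithms.

The scheme is a Picard iteration in which a network is fitted to the current residual. This requires the correlation of the residual with every possible neuron. A neuron has about $d$ parameters, so a direct uniform estimate costs a factor $d$. We instead write the correlation as a telescoping sum over dyadic blocks of principal directions of the gradient labels. The $j$-th term depends on only $O(2^j)$ parameters, and its variance is smaller by the factor $2^{-j}$. The two effects cancel. The remaining error shrinks with the residual, and a final linear correction doubles the exponent for $(Y_0,Z_0)$.

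The closest earlier result concerns trace estimation, which is Gaussian integration of a quadratic function. Hutch++ [23] estimates the trace of a positive semidefinite matrix to relative error $\varepsilon$ with $O(1/\varepsilon)$ matrix-vector products, whereas quadratic-form queries need order $\varepsilon^{-2}$ [29]. Our result for $Y_0$ is a nonlinear counterpart.

Barron functions can be recovered from values at optimal rates in fixed dimension, with constants depending on $d$ [28]. Derivative labels have been analyzed for shallow networks [10], random features [11] and kernels [5]. For nonlinear parabolic equations, the mean squared statistical error in [18] is of order $\mathrm{poly}(d)\,n^{-1/2}$. The Monte Carlo method of [3] computes $Y_0$ in $O(d^2\varepsilon^{-7})$ operations. It needs no Barron regularity and counts all arithmetic, so it is complementary to our result. We know of no earlier dimension-free rate beyond $n^{-1/2}$ for nonlinear BSDEs of the class considered here.

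Several ingredients are known. These are principal directions of gradients [16, 30], Price's formula [26], truncated means [6], Picard schemes and adaptive control variates [2, 12, 14], and randomized Duhamel series [15]. The new ingredient is the cancellation described above, stated in Proposition 5.1.

Our bounds count evaluations of $f$ and $g$. As in [17, 19], the network optimization is assumed to be solved accurately, and we do not bound its arithmetic cost.

Section 2 collects the assumptions and two stability estimates. Section 3 introduces the networks and the labels, and Section 4 the scheme. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 gives examples, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Spaces and notation

Constants $C,c>0$ depend only on $T$ and the bounds $L,B$ introduced below, unless stated otherwise. Constants $C_T$ depend only on $T$. We also write:

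- $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_{\rm op}$ for the operator norm, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.
- $[y]_\lambda$ for the projection of $y\in\mathbb R$ onto $[-\lambda,\lambda]$.
- $\mathcal L$ for the bounded Borel functions on $[0,T]\times\mathbb R^d$ that are Lipschitz in $x$, uniformly in $t$.
- $\boldsymbol\phi=(\phi,\nabla\phi)\in\mathbb R^{1+d}$ for a function together with its spatial gradient.
- $\nu=dt+\delta_T$ for Lebesgue measure on $[0,T]$ plus a unit mass at $T$.

A function $\phi\in\mathcal L$ represents a source term for $t<T$ and a terminal condition at $t=T$. The corresponding heat equation has the solution

$$
\mathcal H\phi(t,x)=\int_{[t,T]}\mathbb E\,\phi(s,x+W_{s-t})\,\nu(ds).
$$

Set $\beta=2+160L^2(1+L)^2$. Let $S$ be independent of $W$ with law $c_\beta^{-1}(e^{\beta t}dt+\beta e^{\beta T}\delta_T)$, where $c_\beta$ normalizes the mass. This law is comparable to $\nu$, and its density on $[0,T)$ is at most one. With $X=W_S$, define

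$$
\langle\phi,\psi\rangle=\mathbb E\big[\boldsymbol\phi(S,X)\cdot\boldsymbol\psi(S,X)\big],\qquad \|\phi\|^2=\langle\phi,\phi\rangle .
$$

### 2.2 Some estimates for BSDEs

**AY1.** *The driver is Borel and $C^1$ in $(x,y,z)$, with $|f(t,x,0,0)|\le L$ and $|\nabla_{(x,y,z)}f|\le L$. The Jacobian of $(y,z)\mapsto\nabla_{(x,y,z)}f$ exists. In operator norm, it is bounded by $L$ and is $L$-Lipschitz in $(y,z)$.*

**AY2.** *In addition to AY1, there is a Borel function $u$, of class $C^2$ in $x$, with $|u|,|\nabla u|,|\nabla^2u|_{\rm op}\le L$ and $u=\mathcal HF$, where*

$$
F(t,x)=f(t,x,\mathbf u(t,x))\quad(t<T),\qquad F(T,x)=g(x).
$$

Then $(Y_t,Z_t)=\mathbf u(t,W_t)$ solves (1), and we set $\Gamma_t=\nabla^2u(t,W_t)$. As in [19], equation (1) and its Malliavin derivative form a system with driver

$$
\mathbf f(t,x,y,z,\gamma)=\big(f,\ \nabla_xf+z\,\partial_yf+\gamma\nabla_zf\big).
$$

**Lemma 2.1.** *Let $\psi\in\mathcal L$ and $v=\mathcal H\psi$. Each of*

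$$
\sup_t\mathbb E|\mathbf v(t,W_t)|^2\qquad\text{and}\qquad\int_0^Te^{\beta t}\,\mathbb E\big[|\mathbf v|^2+|\nabla^2v|^2\big](t,W_t)\,dt
$$

*is at most $2c_\beta\beta^{-1}\|\psi\|^2$.*

*Proof.* We have $\mathbf v=\mathcal H\boldsymbol\psi$. Along $(t,W_t)$ this gives $d\mathbf v=-\boldsymbol\psi\,dt+\nabla\mathbf v\,dW$. Apply Itô's formula to $e^{\beta t}|\mathbf v|^2$ and use $2\mathbf v\cdot\boldsymbol\psi\le\frac\beta2|\mathbf v|^2+\frac2\beta|\boldsymbol\psi|^2$. We obtain

$$
e^{\beta t}\mathbb E|\mathbf v_t|^2+\int_t^Te^{\beta s}\mathbb E\Big[\frac\beta2|\mathbf v_s|^2+|\nabla\mathbf v_s|^2\Big]ds
\le e^{\beta T}\mathbb E|\boldsymbol\psi_T|^2+\frac2\beta\int_0^Te^{\beta s}\mathbb E|\boldsymbol\psi_s|^2ds .
$$

The right side is at most $2c_\beta\beta^{-1}\|\psi\|^2$, and $\beta\ge2$. ∎

For $\phi\in\mathcal L$ with bounded second spatial derivatives, define the Picard map by

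$$
\mathcal P\phi(t,x)=f(t,x,\mathcal H\phi,\nabla\mathcal H\phi)\quad(t<T),\qquad \mathcal P\phi(T,x)=g(x).
$$

**Lemma 2.2.** *Under AY2, $\mathcal P\phi\in\mathcal L$ and $\|\mathcal P\phi-F\|\le\frac14\|\phi-F\|$.*

*Proof.* The first claim follows from the chain rule. Let $v=\mathcal H(\phi-F)$ and $D^2=|\mathbf v|^2+|\nabla^2v|^2$. For $t<T$ we have $|\mathcal P\phi-F|\le LD$.

Consider the second component of $\mathbf f$. Changing the arguments of the derivatives of $f$ from $\mathbf u$ to $\mathbf u+\mathbf v$ costs at most $L(1+2L)D$. Changing the factors $z$ and $\gamma$ afterwards costs at most $LD$. Hence

$$
|\mathcal P\phi-F|^2+|\nabla(\mathcal P\phi-F)|^2\le5L^2(1+L)^2D^2 .
$$

The difference vanishes at $t=T$. Lemma 2.1 and $10L^2(1+L)^2/\beta\le1/16$ finish the proof. ∎

## 3 Differential learning

### 3.1 Neural networks

A *neuron* is a function

$$
a(t,x)=\mathbf 1_I(t)\,\frac{\cos(\xi\cdot x+\vartheta)}{(1+|\xi|)^2},
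$$

where $\xi\in\mathbb R^d$, $\vartheta\in[0,2\pi)$, and either $I=\{T\}$ or $I=[0,\tau)$ with $0\le\tau\le T$. We identify $a$ with $(I,\xi,\vartheta)$. Note that $|a|+|\nabla a|+|\nabla^2a|\le1$. A *network* of width $m$ and weight bound $B>0$ is

$$
\phi_\theta=\frac Bm\sum_{i=1}^ma_i,\qquad\theta=(a_1,\dots,a_m).
$$

The function $\mathcal H\phi_\theta$ and the inner products of networks are explicit Gaussian integrals. They require no evaluation of $f$ or $g$.

**AY3.** *In addition to AY2, $F=B\int a\,\mu(da)$ for some probability measure $\mu$ on neurons.*

For $g$, this is the spectral Barron condition of order two. The frequencies are unknown and may span all of $\mathbb R^d$. Section 7 derives AY3 from conditions on the data. Drawing $m$ neurons independently from $\mu$ gives Maurey's bound [1],

$$
\varepsilon^{\rm app}:=\inf_\theta\|\phi_\theta-F\|^2\le B^2/m.\tag{2}
$$

### 3.2 Value labels and differential labels

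A *value label* is one evaluation of $f$ or $g$. A *differential label* also contains $\nabla_{(x,y,z)}f$ or $\nabla g$ at the same point. An algorithm with $n$ labels chooses $n$ points successively. Each choice may depend measurably on earlier answers and on a random seed.

The output consists of estimates of $(Y_0,Z_0,\Gamma_0)$, or of functions of $(t,x)$. Evaluating these functions along an independent Brownian motion $W$ gives processes $(\hat Y,\hat Z,\hat\Gamma)$. Their error is the continuous-time version of the one in [19]:

$$
\mathcal E=\sup_t\mathbb E_W\big[|Y_t-\hat Y_t|^2+|Z_t-\hat Z_t|^2\big]+\int_0^T\mathbb E_W|\Gamma_t-\hat\Gamma_t|^2dt .
$$

The usual empirical differential loss cannot control this error when $n<d$. Indeed, let $\xi$ be a unit vector orthogonal to all sample points. Then $1-\cos(\xi\cdot x)$ and its gradient vanish on the sample.

### 3.3 A representation through gradient labels

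Fix an integer $M\ge3$, and set $J=\lfloor\log_2M\rfloor$ and $\bar w=2(1+T)+4\sqrt{T\log M}$. Suppose that the frequency of a neuron is split into mutually orthogonal parts, $\xi=\xi_0+\dots+\xi_{J+1}$. Put $e_j=\xi_j/|\xi_j|$, with $0/0=0$, and

$$
\begin{aligned}
w_*&=\frac{\mathbf 1_I(S)\cos\vartheta}{(1+|\xi|)^2}\,e^{-S|\xi|^2/2},\\
w_j&=\frac{\mathbf 1_I(S)|\xi_j|}{(1+|\xi|)^2}\,{\rm Re}\int_0^1\mathrm i\big(1+S+S|\eta|^2+\mathrm i\eta\cdot X\big)\,e^{\mathrm i(\eta\cdot X+\vartheta)-S(|\xi|^2-|\eta|^2)/2}\,d\rho,
\end{aligned}\tag{3}
$$

where $\eta=\xi_0+\dots+\xi_{j-1}+\rho\,\xi_j$. The weight $w_j$ depends on the later parts $\xi_{j+1},\xi_{j+2},\dots$ only through the number $|\xi|$.

**Lemma 3.1.** *For $r\in\mathcal L$,*

$$
\langle r,a\rangle=\mathbb E[r(S,X)\,w_*]+\sum_{j=0}^{J+1}\mathbb E\big[(e_j\cdot\nabla r(S,X))\,w_j\big].\tag{4}
$$

*Moreover, $\|w_j\|_2\le C_T$ and $\|w_j-[w_j]_{\bar w}\|_2\le2\sqrt T/M$.*

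*Proof.* Condition on $S=s>0$. Let $E_\eta=e^{\mathrm i\eta\cdot X+s|\eta|^2/2}$ and $A(\eta)=\mathbb E[rE_\eta]$. Gaussian integration by parts gives $\nabla A(\eta)=\mathrm is\,\mathbb E[\nabla r\,E_\eta]$. Therefore

$$
\Phi(\eta):=\mathbb E[(r+\mathrm i\eta\cdot\nabla r)E_\eta]=A(\eta)+s^{-1}\eta\cdot\nabla A(\eta).
$$

Since $\nabla^2A$ is symmetric,

$$
\nabla\Phi=(1+s^{-1})\nabla A+s^{-1}(\eta\cdot\nabla)\nabla A
=\mathrm i\,\mathbb E\big[\nabla r\,(1+s+s|\eta|^2+\mathrm i\eta\cdot X)E_\eta\big].
$$

The conditional expectation of $\mathbf r\cdot\mathbf a$ equals

$$
\mathbf 1_I(s)(1+|\xi|)^{-2}\,{\rm Re}\big(e^{\mathrm i\vartheta-s|\xi|^2/2}\Phi(\xi)\big).
$$

Integrate $\nabla\Phi$ along the polygon $0,\xi_0,\xi_0+\xi_1,\dots,\xi$, and then over $s$. This gives (4).

On the $j$-th segment, $|\xi|^2-|\eta|^2\ge(1-\rho)|\xi_j|^2$. The term $S|\eta|^2$ therefore contributes to $|w_j|$ at most

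$$
S|\xi_j|\min\{1,2/(S|\xi_j|^2)\}\le\sqrt{2S}\le1+T.
$$

It follows that $|w_j|\le2(1+T)+\sqrt T(|G_1|+|G_2|)$, where $G_1,G_2$ are standard normal. Finally, apply $\mathbb E((|G_1|-y)^+)^2\le e^{-y^2/2}$ with $y=2\sqrt{\log M}$. ∎

## 4 A dimension-free differential learning scheme for BSDEs

### 4.1 Estimating the loss

Let $r\in\mathcal L$ and $\kappa>0$. Set $\lambda=3\kappa\bar w(J+2)$ and $\lambda_j=2^{-j}\lambda$. The following steps estimate $\langle r,a\rangle$ for all neurons at once.

- Draw $2M$ independent copies $(S_l,X_l)$ of $(S,X)$, and record $(r_l,V_l)=\mathbf r(S_l,X_l)$.
- Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $M^{-1}\sum_{l\le M}V_lV_l^\top$, ordered by decreasing eigenvalue. For $0\le j\le J$, let $E_j$ be spanned by the $v_i$ with $2^j\le i<2^{j+1}$. Let $E_{J+1}$ be spanned by the rest. Split each frequency along these spaces, some of which may be trivial.
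- If $|\xi|>M$, set $\hat\ell(a)=0$. Otherwise, round the following numbers towards zero to multiples of $M^{-2}$: $\vartheta$, $\tau/T$, the coordinates $\xi\cdot v_i$ for $i<2^{J+1}$, and the length of $\xi_{J+1}$. With the directions and weights (3) of the rounded neuron, set

$$
\hat\ell(a)=\frac1M\sum_{l=M+1}^{2M}\Big([r_l]_\lambda\,w_*(S_l)+\sum_{j=0}^J[e_j\cdot V_l]_{\lambda_j}\,[w_j(S_l,X_l)]_{\bar w}\Big).\tag{5}
$$

### 4.2 Learning the processes

Fix a width $m$ and a tolerance $\varepsilon^{\rm opt}>0$. Set $\kappa=128B$, $K=\lceil4\log M\rceil$ and $\phi_0=0$. For $k=0,\dots,K-1$:

- Construct $\hat\ell$ for the residual $r=\mathcal P\phi_k-\phi_k$, using new samples. By the chain rule, each evaluation of $\mathbf r$ takes one differential label.
- Let $\phi_{k+1}=\phi_{\hat\theta}$, where $\hat\theta$ is a measurably chosen $\varepsilon^{\rm opt}$-minimizer of

$$
\mathbf L_k(\theta)=\|\phi_\theta-\phi_k\|^2-\frac{2B}m\sum_{i=1}^m\hat\ell(a_i).\tag{6}
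$$

The output is $\hat u=\mathcal H\phi_K$, with $(\hat Y_t,\hat Z_t,\hat\Gamma_t)=(\hat u,\nabla\hat u,\nabla^2\hat u)(t,W_t)$. The scheme uses $2KM$ labels and has no time grid.

### 4.3 Correcting the initial values

Let $r=\mathcal P\phi_K-\phi_K$. Denote by $\mathbf A(t,x)$ the Jacobian of $(y,z)\mapsto\mathbf f(t,x,y,z,\nabla^2\hat u(t,x))$ at $\hat{\mathbf u}(t,x)$. Put $b(t,x)=\nabla_zf(t,x,\hat{\mathbf u}(t,x))$ and $\Pi(y,z)=(0,z)$. For $t<s$, define

$$
N_{t,s}=\sqrt{s-t}\,\mathbf A(t,W_t)+\frac{b(t,W_t)\cdot(W_s-W_t)}{\sqrt{s-t}}\,\Pi .
$$

For $j\ge0$, draw random times independently of $W$ as follows. First draw $t_{j+1}$ from $\nu/(1+T)$. Then draw $0<t_1<\dots<t_j<t_{j+1}$ with the Dirichlet density

$$
\frac1{c_j(t_{j+1})}\prod_{i=1}^j(t_{i+1}-t_i)^{-1/2},\qquad c_j(s)=\frac{(\pi s)^{j/2}}{(j/2)!}.
$$

Set $\Lambda_j=(1+T)\,c_j(t_{j+1})\,N_{t_1,t_2}\cdots N_{t_j,t_{j+1}}$, an empty product being the identity.

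- For each $j=0,\dots,J$, average $M$ independent copies of $\Lambda_j\mathbf r(t_{j+1},W_{t_{j+1}})$. Add these averages to $\hat{\mathbf u}(0,0)$.
- Evaluate the products from right to left. Replace each $\mathbf Av$ by $|v|$ times the difference quotient of $\mathbf f$ in direction $v/|v|$, with step $1/M$. Each factor then takes two differential labels.
- Repeat training and correction independently $\lceil16\log M\rceil$ times. Around each result take the smallest ball containing more than half of the results, and select a result with the smallest radius [25]. Its projection onto the centered ball of radius $2L$ is $(\tilde Y_0,\tilde Z_0)$.

In total, this takes $O(M\log^3M)$ differential labels.

## 5 Convergence analysis

We first show that (5) is accurate uniformly over all neurons. The bound involves only the second moment of the labels.

**Proposition 5.1.** *For every $d\ge1$, $r\in\mathcal L$ and $\kappa>0$,*

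$$
\mathbb E\sup_a|\hat\ell(a)-\langle r,a\rangle|\le\frac{\|r\|^2}\kappa+C_T\,\kappa\,\frac{\log^4M}M .
$$

*Proof.* Write $\sigma=\|r\|$ and $V=\nabla r(S,X)$.

*Step 1.* If $|\xi|>M$, then $\|a\|\le1/M$. Otherwise, let $a'$ be the rounded neuron. Its frequency satisfies $|\xi-\xi'|^2\le2^{J+1}M^{-4}\le M^{-2}$. The derivative of $\mathbf a$ with respect to $\xi$, in a unit direction $v$, is bounded by an absolute multiple of $1+|v\cdot X|$. Its derivative in $\vartheta$ is bounded by one. Rounding $\tau$ changes $\mathbf 1_I(S)$ with probability at most $T/M^2$. Hence $\|a-a'\|\le C_T/M$.

By Cauchy–Schwarz and Lemma 3.1, we may therefore restrict to rounded neurons and replace every $w_j$ in (4) by $[w_j]_{\bar w}$. The total cost is at most $C_T(J+2)\sigma/M$.

*Step 2.* For $\alpha>0$, define the Huber function by $H_\alpha(y)=y^2/(2\alpha)$ if $|y|\le\alpha$, and $H_\alpha(y)=|y|-\alpha/2$ otherwise. It satisfies

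$$
H_\alpha(y)\le\frac{y^2}{2\alpha},\qquad|y-[y]_\alpha|\le H_\alpha(y),\qquad[y]_\alpha^2\le2\alpha H_\alpha(y).\tag{7}
$$

Put also $H_0(y)=|y|$. All these functions are 1-Lipschitz and vanish at zero. Symmetrization and the contraction principle [21] give, with independent random signs $\epsilon_l$,

$$
\mathbb E\sup_{|e|\le1}\Big(\mathbb EH_\alpha(e\cdot V)-\frac1M\sum_{l\le M}H_\alpha(e\cdot V_l)\Big)\le\frac2M\,\mathbb E\Big|\sum_{l\le M}\epsilon_lV_l\Big|\le\frac{2\sigma}{\sqrt M}.\tag{8}
$$

Let $\hat\sigma^2=M^{-1}\sum_{l\le M}|V_l|^2$. The eigenvalues belonging to $E_j$ are at most $2^{-j}\hat\sigma^2$. For $e\in E_j$ with $|e|\le1$, the first inequality in (7) thus gives

$$
\frac1M\sum_{l\le M}H_{\lambda_j}(e\cdot V_l)\le\frac{2^{-j}\hat\sigma^2}{2\lambda_j}=\frac{\hat\sigma^2}{2\lambda}.
$$

Let $\mathsf H_j$ be the supremum of $\mathbb E_VH_{\lambda_j}(e\cdot V)$ over these $e$. It depends only on the first $M$ samples, and (8) yields

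$$
\mathbb E\,\mathsf H_j\le\frac{\sigma^2}{2\lambda}+\frac{2\sigma}{\sqrt M},\qquad0\le j\le J.\tag{9}
$$

The space $E_{J+1}$ is orthogonal to $V_1,\dots,V_M$, because $2^{J+1}>M$. By (8) with $\alpha=0$, the term $j=J+1$ omitted from (5) has expected supremum at most $2\bar w\sigma/\sqrt M$.

*Step 3.* Condition on the first $M$ samples and fix $j\le J$. The variable

$$
U=[e_j\cdot V]_{\lambda_j}\,[w_j]_{\bar w}/\bar w
$$

is specified by $I$, $\vartheta$, $|\xi|^2$ and at most $2^{j+1}$ coordinates of $\xi$. After rounding, each of these takes at most $M^7$ values. In particular, $|\xi|^2\in M^{-4}\mathbb Z\cap[0,M^2]$. The number $n_j$ of possible variables $U$ therefore satisfies $\log(2n_j)\le C2^j\log M$, with an absolute constant.

We have $|U|\le\lambda_j$, and $\mathbb EU^2\le2\lambda_j\mathsf H_j$ by (7). Since $e^y\le1+y+y^2$ on $[-1,1]$, the mean $\bar U$ over the last $M$ samples satisfies

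$$
\mathbb E\exp\big(\pm M(\bar U-\mathbb EU)/\lambda_j\big)\le\exp(2M\mathsf H_j/\lambda_j).
$$

Sum over both signs and all $U$, and apply Jensen's inequality. This gives

$$
\mathbb E\max_U|\bar U-\mathbb EU|\le2\mathsf H_j+\frac{\lambda_j\log(2n_j)}M\le2\mathsf H_j+\frac{C\lambda\log M}M .
$$

Here the factor $2^j$ in the entropy has cancelled against $\lambda_j=2^{-j}\lambda$. By (7), clipping $e_j\cdot V$ changes $\mathbb EU$ by at most $\mathsf H_j$. The $j$-th term of (5) thus has conditional expected uniform error at most $\bar w(3\mathsf H_j+C\lambda\log M/M)$.

There are at most $M^{21}$ weights $w_*$, each bounded by one. The same argument bounds the error of the first term by $3\sigma^2/(2\lambda)+C\lambda\log M/M$.

*Step 4.* Put $\omega=\bar w(J+2)$. Adding these errors and using (9), we obtain

$$
\mathbb E\sup_a|\hat\ell(a)-\langle r,a\rangle|\le\omega\Big(\frac{3\sigma^2}{2\lambda}+\frac{C_T\sigma}{\sqrt M}+\frac{C_T\lambda\log M}M\Big).
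$$

Since $\lambda=3\kappa\omega$, the first term equals $\sigma^2/(2\kappa)$. The second is at most $\sigma^2/(2\kappa)+C_T\kappa\omega^2/M$. The bound $\omega^2\le C_T\log^3M$ completes the proof. ∎

**Theorem 5.2** (Approximation of the processes). *Under AY2, the scheme of Section 4.2 satisfies*

$$
\mathbb E\,\mathcal E+\mathbb E\|\phi_K-F\|^2\le C\Big(\varepsilon^{\rm app}+\varepsilon^{\rm opt}+(1+B^2)\frac{\log^4M}M\Big),\tag{10}
$$

*where $C$ depends only on $T$ and $L$. Under AY3, with $m\ge M$ and $\varepsilon^{\rm opt}\le1/M$, its $n=2KM$ labels give*

$$
\mathbb E\,\mathcal E+\mathbb E|\Gamma_0-\hat\Gamma_0|^2\le C\,\frac{\log^6n}n,\tag{11}
$$

*where $C$ depends only on $T$, $L$ and $B$.*

*Proof. Step 1.* Let $\delta_k=\|\phi_k-F\|$, and let $\Delta_k=\sup_a|\hat\ell(a)-\langle r,a\rangle|$ in round $k$. Up to a term independent of $\theta$, the loss (6) differs from $\|\phi_\theta-\mathcal P\phi_k\|^2$ by at most $2B\Delta_k$. Hence

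$$
\|\phi_{k+1}-\mathcal P\phi_k\|^2\le\inf_\theta\|\phi_\theta-\mathcal P\phi_k\|^2+4B\Delta_k+\varepsilon^{\rm opt}.
$$

Using Lemma 2.2 twice gives $\delta_{k+1}\le\frac12\delta_k+\sqrt{\varepsilon^{\rm app}}+\sqrt{4B\Delta_k+\varepsilon^{\rm opt}}$. Therefore

$$
\delta_{k+1}^2\le\tfrac12\delta_k^2+4\varepsilon^{\rm app}+4\varepsilon^{\rm opt}+16B\Delta_k .
$$

Lemma 2.2 also gives $\|r\|\le\frac54\delta_k$, so $\|r\|^2\le2\delta_k^2$. Apply Proposition 5.1 conditionally on $\phi_k$, with $\kappa=128B$:

$$
\mathbb E\delta_{k+1}^2\le\tfrac34\mathbb E\delta_k^2+4\varepsilon^{\rm app}+4\varepsilon^{\rm opt}+C_TB^2\frac{\log^4M}M .
$$

Now $(3/4)^K\le1/M$, and $\delta_0=\|F\|$ is bounded in terms of $L$. This bounds $\mathbb E\delta_K^2$. Lemma 2.1 bounds $\mathcal E$ by a multiple of $\delta_K^2$, which proves (10).

*Step 2.* Assume AY3 and put $\psi=F-\phi_K$. Then

$$
\Gamma_0-\hat\Gamma_0=\int\mathbb E\nabla^2\psi(s,W_s)\,\nu(ds).
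$$

The integrand has norm at most $2B$. It also equals $s^{-1}\mathbb E[\nabla\psi(s,W_s)W_s^\top]$, so Bessel's inequality bounds its norm by $s^{-1/2}\|\nabla\psi(s,W_s)\|_2$. Split the integral at $T/M$ and apply Cauchy–Schwarz:

$$
|\Gamma_0-\hat\Gamma_0|^2\le CM^{-2}+C\delta_K^2\log M .
$$

Together with (2) and (10), this proves (11). ∎

The approximation term in (10) concerns only the true function $F$, and the statistical term is independent of $m$ and $d$.

The theorem also holds when the labels are rounded so that $\mathbf r$ is known to within $1/M$. The right side of (4) then changes by at most $C_T\log M/M$. The proof of Proposition 5.1 applies with $\sigma+1/M$ in place of $\sigma$, and $(\frac54\delta_k+1/M)^2\le2\delta_k^2+5/M^2$. Thus $O(\log(Md))$ bits per component of a label suffice.

**Theorem 5.3** (Beyond the Monte Carlo rate). *Assume AY3, $m\ge M$ and $\varepsilon^{\rm opt}\le1/M$. Let $n$ be the total number of differential labels used in Section 4.3, including training. Then, for every $d$,*

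$$
\mathbb E\big[|Y_0-\tilde Y_0|^2+|Z_0-\tilde Z_0|^2\big]\le n^{-2}e^{C\sqrt{\log n}} .
$$

*Proof.* In Steps 1–3 we condition on the trained network. Write $\psi=F-\phi_K$, $\delta=\|\psi\|$ and $v=u-\hat u=\mathcal H\psi$.

*Step 1.* For $t<T$, define $\mathbf q$ by

$$
\boldsymbol\psi-\mathbf r=\mathbf f(t,x,\mathbf u,\nabla^2u)-\mathbf f(t,x,\hat{\mathbf u},\nabla^2\hat u)=\mathbf A\mathbf v+(0,\nabla^2v\,b)+\mathbf q .
$$

At $t=T$ we have $\boldsymbol\psi=\mathbf r$, and we put $\mathbf q=0$. By AY1, the Jacobian of $\mathbf f$ in $(y,z)$ is bounded and Lipschitz wherever $|z|+|\gamma|_{\rm op}\le C$. Also, $\mathbf f$ is affine in $\gamma$. Hence $|\mathbf q|\le C(|\mathbf v|^2+|\mathbf v||\nabla^2v|)$.

The functions $\boldsymbol\psi$, $\mathbf r$ and $\mathbf q$ are bounded by $C$. Lemmas 2.1 and 2.2 give

$$
\int\mathbb E\big[|\mathbf r|^2+|\mathbf q|\big](t,W_t)\,\nu(dt)\le C\delta^2.\tag{12}
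$$

*Step 2.* Use $\mathbf v=\mathcal H\boldsymbol\psi$, and express $\nabla^2v\,b$ by Gaussian integration by parts. This gives

$$
\boldsymbol\psi(t,W_t)=(\mathbf r+\mathbf q)(t,W_t)+\int_{(t,T]}\frac{\mathbb E[N_{t,s}\boldsymbol\psi(s,W_s)\mid W_t]}{\sqrt{s-t}}\,\nu(ds).
$$

Insert this identity repeatedly into $\mathbf v(0,0)=\int\mathbb E\boldsymbol\psi(t,W_t)\,\nu(dt)$. By the Markov property,

$$
\mathbf v(0,0)=\sum_{j=0}^J\mathbb E[\Lambda_j(\mathbf r+\mathbf q)]+\mathbb E[\Lambda_{J+1}\boldsymbol\psi],\tag{13}
$$

where the function following $\Lambda_j$ is evaluated at $(t_{j+1},W_{t_{j+1}})$.

Given the times and the path up to $t$, the coefficient of $\Pi$ in $N_{t,s}$ is a scalar centered Gaussian with variance at most $L^2$. So the conditional $L^p$ norm of $|N_{t,s}|_{\rm op}$ is at most $C\sqrt p$, for $p\ge2$. Successive conditioning gives

$$
\big\||\Lambda_j|_{\rm op}\big\|_p\le(1+T)\frac{(Cp)^{j/2}}{(j/2)!},\qquad\sum_{j\ge0}\big\||\Lambda_j|_{\rm op}\big\|_p\le e^{Cp}.\tag{14}
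$$

This justifies the exchanges of integrals in (13). It also bounds the last term of (13) by $C2^{-J-1}\le C/M$.

*Step 3.* Boundedness and (12) imply

$$
\|\mathbf q\|_{p/(p-1)}\le C\delta^{2-2/p},\qquad\|\mathbf r\|_{2p/(p-1)}\le C\delta^{1-1/p}.
$$

By Hölder's inequality and (14), omitting $\mathbf q$ from (13) costs at most $e^{Cp}\delta^{2-2/p}$. The Monte Carlo averages have total $L^2$ error at most $e^{Cp}\delta^{1-1/p}/\sqrt M$.

Each difference quotient perturbs the action of its factor on a vector $y$ by at most $C|y|/M$. Expanding the product, the perturbation of $\Lambda_j\mathbf r$ is at most

$$
\frac CM\,c_j(T)\prod_{i=1}^j\big(|N_{t_i,t_{i+1}}|_{\rm op}+C\big).
$$

As in (14), the $L^2$ norms of these terms sum to at most $C/M$. One corrected result therefore has conditional root mean squared error at most $e^{Cp}(\delta^{2-2/p}+1/M)$.

*Step 4.* By Theorem 5.2, $\delta^2\le C\log^4M/M$ with probability at least $7/8$. Choose $p=2\sqrt{\log M}$. By Markov's inequality, each result is within $\epsilon=M^{-1}e^{C\sqrt{\log M}}$ of $(Y_0,Z_0)$ with probability at least $3/4$.

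By Hoeffding's inequality, more than half of the results have this property, except on an event of probability at most $M^{-2}$. Outside that event, the selected ball has radius at most $2\epsilon$ and contains one such result, so the error is at most $3\epsilon$. On that event, the projection bounds the error by $4L$. The claim follows from $M\le n\le CM\log^3M$. ∎

## 6 Lower bounds

Worst-case errors in this section refer to the class AY3 with fixed $T,L,B>0$. All the hard instances have $f=0$. We bound the average error over a distribution of terminal conditions, so we may fix the random seed of the algorithm.

### 6.1 Exact labels

**Theorem 6.1.** *Let $n\ge1$ and $d\ge10n$.*

*(i) For every algorithm with $n$ value labels, the worst-case mean squared error is at least $c/n$ for $Y_0$, and at least $c$ for each of $Z_0$ and $\Gamma_0$. The worst-case value of $\mathbb E\,\mathcal E$ is at least $c$.*

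*(ii) For every algorithm with $n$ differential labels, the worst-case mean squared error is at least $c/n^2$ for $Y_0$, and at least $c/n$ for $\Gamma_0$. The worst-case value of $\mathbb E\,\mathcal E$ is at least $c/n$.*

*Proof. Step 1.* Let $D=10n$. Take $m=1$ in case (i) and $m=10n$ in case (ii). Let $G$ be an $m\times D$ standard Gaussian matrix with rows $G_j\in\mathbb R^D\subset\mathbb R^d$. Put

$$
g(x)=\frac\alpha m\sum_{j=1}^m(\cos+\sin)(\xi_j\cdot x),\qquad\xi_j=\frac{G_j}{\sqrt{TD}},\qquad\alpha=\frac{\min(L,B)}{\sqrt2\,(2+42/T)} .
$$

AY3 holds on the event $|G|^2\le21mD$. By Chebyshev's inequality, its complement has probability at most $1/(200mD)$.

With $h_j=e^{-|G_j|^2/(2D)}$, we have $(Y_0,Z_0,\Gamma_0)=\alpha(\Psi^y,T^{-1/2}\Psi^z,-T^{-1}\Psi^\gamma)$, where

$$
\Psi^y=\frac1m\sum_jh_j,\qquad\Psi^z=\frac1m\sum_j\frac{h_jG_j}{\sqrt D},\qquad\Psi^\gamma=\frac1m\sum_j\frac{h_jG_jG_j^\top}D .
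$$

Since $h_j\le1$ and $h_j|G_j|^2/D\le1$, each $\Psi$ has norm at most one. We may project its estimate onto the unit ball. The exceptional event then contributes at most $0.02/(mD)$ to each mean squared error.

*Step 2.* We give the algorithm more information. At a query $x$, projected onto $\mathbb R^D$, reveal $Gx$. In case (ii), then reveal $G^\top v$, where $v_j=(\cos-\sin)(\xi_j\cdot x)$. These vectors determine the label.

Each revealed vector is a linear function of $G$, chosen from earlier answers. By induction, the conditional law of $G$ given the transcript is the Gaussian law conditioned on these linear constraints. This is the conditioning argument used in [4, 27].

Put $D'=9n$, and choose orthonormal $q_1,\dots,q_{D'}\in\mathbb R^D$ orthogonal to all the queries. In case (ii), choose orthonormal $p_1,\dots,p_{9n}\in\mathbb R^m$ orthogonal to all the vectors $v$. In case (i), take only $p_1=1$. Given the transcript, the variables $\zeta_{ka}=p_k^\top Gq_a$ are independent standard normal, and are independent of the remaining components of $G$.

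Let $\omega_j=\sum_kp_k(j)^2\in[0,1]$. We have $\sum_j(1-\omega_j)\le m/10$ and $\mathbb Eh_j\ge e^{-1/2}$. Hence

$$
\frac1m\sum_j\mathbb E[\omega_jh_j]\ge\frac12.\tag{15}
$$

*Step 3.* Suppose that $R$ is centered given the transcript. Then every estimate $\hat\Psi$ satisfies

$$
\mathbb E|\Psi-\hat\Psi|^2\ge\frac{(\mathbb E[\Psi\cdot R])^2}{\mathbb E|R|^2}.\tag{16}
$$

We compute the numerators by Gaussian integration by parts in $\zeta$, and bound them using (15). Write $s_{ja}=(G_j\cdot q_a)^2/D$, so that $h_j\sum_as_{ja}\le1$.

For $\Psi^y$, take $R=\sum_{k,a}(1-\zeta_{ka}^2)$. Then $\mathbb ER^2\le2mD$, and

$$
\mathbb E[\Psi^yR]=\frac1{mD}\sum_j\mathbb E\Big[\omega_jh_j\sum_a(1-s_{ja})\Big]\ge\frac{D'/2-1}D\ge0.35 .
$$

For $\Psi^\gamma$, take $R=\sum_k\sum_{a\ne b}\zeta_{ka}\zeta_{kb}\,q_aq_b^\top$. Then $\mathbb E|R|^2\le mD^2$, and

$$
\mathbb E[\Psi^\gamma\cdot R]=\frac1{mD}\sum_j\mathbb E\Big[\omega_jh_j\sum_{a\ne b}(1-s_{ja})(1-s_{jb})\Big]\ge\frac{D'-1}D\Big(\frac{D'}2-2\Big)\ge0.2D .
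$$

For $\Psi^z$ in case (i), take $R=\sum_a\zeta_{1a}q_a$. Then $\mathbb E|R|^2\le D$, and

$$
\mathbb E[\Psi^z\cdot R]=D^{-1/2}\,\mathbb E\Big[h_1\sum_a(1-s_{1a})\Big]\ge0.35\sqrt D .
$$

By (16), the three errors are at least $0.06/(mD)$, $0.04/m$ and $0.12$, respectively. Subtracting $0.02/(mD)$ proves the claims about initial values.

Finally, $\mathbb E_W\Gamma_t=\Gamma_0$ because $f=0$. Jensen's inequality gives

$$
\mathcal E\ge T\Big|\Gamma_0-\frac1T\int_0^T\mathbb E_W\hat\Gamma_t\,dt\Big|^2,
$$

so the bounds for $\Gamma_0$ imply those for $\mathcal E$. ∎

### 6.2 Labels of finite precision

The next bound covers budgets larger than the dimension.

**Theorem 6.2.** *There is an absolute constant $c_1>0$ with the following property. Suppose that the labels received by an algorithm are encoded in $Q$ bits in total, where $2\le d\le Q\le e^{c_1d}$. Then, in the worst case,*

$$
\mathbb E\,\mathcal E\ge\frac{c\,d}{Q\log^2Q}.
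$$

*Proof.* Taking $c_1$ small forces $d$ to be large. A random choice then gives at least $e^{2c_0d}$ unit vectors whose pairwise inner products lie in $[-\frac12,\frac12]$, where $c_0>0$ is absolute. Let $m=\lceil4(Q+1)/(c_0d)\rceil$. For small $c_1$, we can form $m$ disjoint groups of $N=\lceil e^{c_0d}\rceil$ of these vectors. Choose $e_j$ uniformly from the $j$-th group, independently, and put

$$
g(x)=\frac{\min(L,B)}{m(1+R)^2}\sum_{j=1}^m\cos(Re_j\cdot x),\qquad R^2=\frac{4\log(8m)}T .
$$

AY3 holds. At $t=T-R^{-2}\ge T/2$, we have $u(t,\cdot)=e^{-1/2}g$.

Under the law of $W_t$, each cosine has squared norm at least $1/2$. Distinct cosines have inner product between $0$ and $e^{-tR^2/2}\le1/(8m)$. If two choices differ in at least half of the groups, their cosine sums therefore have squared distance at least $m/4$. Their variables $Y_t$ are then at $L^2$ distance at least $2\rho$, where $\rho^2=c/(m\log^2(8m))$.

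Consequently, an open ball of radius $\rho$ contains at most a fraction $2^mN^{-m/2}$ of the choices. The algorithm has at most $2^Q$ outputs, and

$$
2^{Q+m}N^{-m/2}\le2^Qe^{-c_0dm/4}\le\tfrac12 .
$$

Its average error is thus at least $\rho^2/2$. The claim follows from $m\le CQ/d$. ∎

In this range, an error $\mathbb E\,\mathcal E\le\varepsilon^2$ requires about $d/\varepsilon^2$ values of logarithmic precision. By Theorem 5.2, about $1/\varepsilon^2$ differential labels of the same precision suffice. Both counts are up to logarithms.

## 7 Examples

### 7.1 Nonlinear drivers

Let $\mathcal B^s$ consist of the functions $\varphi(x)=\int e^{\mathrm i\xi\cdot x}\hat\varphi(d\xi)$ with finite norm $\|\varphi\|_{(s)}=\int(1+|\xi|)^s|\hat\varphi|(d\xi)$.

**Example 1.** *Let $\|g\|_{(5)}\le1$ and*

$$
f(x,y,z)=\int\cos(\xi\cdot x+\eta y+\zeta\cdot z+\vartheta)\,d\mu,
$$

*where $\mu$ is a probability measure supported on $|(\xi,\eta,\zeta)|\le1$. There are absolute constants $T_0,L,B$ such that AY3 holds for all $T\le T_0$ and all $d$.*

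*Proof.* AY1 is immediate. Each $\mathcal B^s$ is a Banach algebra, and $\|\eta v+\zeta\cdot\nabla v\|_{(s)}\le\|v\|_{(s+1)}$. The exponential series shows that $v\mapsto f(\cdot,v,\nabla v)$ is $C^1$ from $\mathcal B^{s+1}$ to $\mathcal B^s$. This map and its derivative are bounded by $2^s\exp\|v\|_{(s+1)}$.

The heat semigroup is strongly continuous and contractive on $\mathcal B^s$. Its norm from $\mathcal B^4$ to $\mathcal B^5$ is at most $1+t^{-1/2}$. For small $T_0$, the contraction principle gives a solution $u$ in the ball of radius two of $C([0,T];\mathcal B^5)$. This proves AY2.

The equation then gives $u\in C^1([0,T];\mathcal B^3)$. Hence $\tilde F=f(\cdot,u,\nabla u)$ lies in $C^1([0,T];\mathcal B^2)$, with an absolute bound. The identity

$$
F(t)=\mathbf 1_{\{T\}}(t)\,g+\mathbf 1_{[0,T)}(t)\,\tilde F(T)-\int_0^T\mathbf 1_{[0,\tau)}(t)\,\tilde F'(\tau)\,d\tau
$$

expresses $F$ as a mixture of neurons. ∎

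The short horizon serves only to verify regularity from the data. Theorems 5.2 and 5.3 hold on every horizon on which their assumptions hold.

### 7.2 A portfolio with non-smooth payoffs

**Example 2.** *Let $f=0$, and let $g$ be a portfolio of butterfly spreads on arbitrary baskets,*

$$
g(x)=\int\big(1-|w\cdot x-k|\big)^+\mu(dw,dk),\qquad|w|=1,
$$

*where $\mu$ has total variation at most one. Then $n$ differential labels give $Y_0$ with root mean squared error $O(n^{-2/3})$, up to logarithms and uniformly in $d$.*

*Proof.* The Fourier transform of $(1-|s|)^+$ is bounded by $\min(1,4/\xi^2)$. Truncating it at $|\xi|\le R$, where $R\ge1$, gives a mixture of neurons with $B\le C_TR$. By Plancherel's theorem and the bounded density of $w\cdot W_T$, its squared distance from $F$ is at most $C_T/R$.

The proof of (10) uses AY2 only through Lemma 2.2 and a bound on $\|F\|$. Both hold here, since $\mathcal P\phi=F$ and $|g|,|\nabla g|\le1$. Take $L=1$, $m=M$, $\varepsilon^{\rm opt}=1/M$ and $R=M^{1/3}$. Then

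$$
\mathbb E\|\phi_K-F\|^2\le C_TM^{-1/3}\log^4M.
$$

Use $\phi_K(T,W_T)$ as a control variate on $M$ new samples. The mean squared error for $Y_0$ is at most $C_TM^{-4/3}\log^4M$. ∎

## 8 Conclusions

For nonlinear BSDEs with Barron-regular solutions, differential labels give an advantage that no value-based scheme can match. They remove the dimension from the number of labels needed for $(Y,Z,\Gamma)$, and they double the Monte Carlo exponent for $(Y_0,Z_0)$. Both exponents are optimal uniformly in the dimension.

Two questions remain open. One is whether these label counts can be reached with a polynomial-time optimizer. The other is whether they persist for state-dependent diffusion coefficients, where the Gaussian identity of Lemma 3.1 is not available.

## References

[1] A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory, 39 (1993), pp. 930–945.

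[2] C. Bender and R. Denk, *A forward scheme for backward SDEs*, Stochastic Process. Appl., 117 (2007), pp. 1793–1812.

[3] T. Beretti, T. Do, A. Fernández-Hernández, A. Jentzen, and B. Kuckuck, *Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality*, 2026, arXiv:2612.44687.

[4] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys., 325 (2014), pp. 333–366.

[5] L. Brogat-Motte, J. Bona-Pellissier, G. Meanti, and L. Rosasco, *Fast learning rates for physics-informed kernel methods*, 2026, arXiv:2609.18901.

[6] O. Catoni, *Challenging the empirical mean and empirical variance: a deviation study*, Ann. Inst. Henri Poincaré Probab. Stat., 48 (2012), pp. 1148–1185.

[7] W. M. Czarnecki, S. Osindero, M. Jaderberg, G. Świrszcz, and R. Pascanu, *Sobolev training for neural networks*, 2017, arXiv:1706.04859.

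[8] W. E, J. Han, and A. Jentzen, *Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations*, Commun. Math. Stat., 5 (2017), pp. 349–380.

[9] N. El Karoui, S. Peng, and M. C. Quenez, *Backward stochastic differential equations in finance*, Math. Finance, 7 (1997), pp. 1–71.

[10] X. Feng and L. Zeng, *Gradient-enhanced deep neural network approximations*, 2022, arXiv:2211.04226.

[11] K. E. Fisher, M. T. C. Li, Y. Marzouk, and T. Schorlepp, *Precise asymptotic analysis of Sobolev training for random feature models*, 2025, arXiv:2511.03050.

[12] E. Gobet and C. Labart, *Solving BSDE with adaptive control variate*, SIAM J. Numer. Anal., 48 (2010), pp. 257–277.

[13] A. Griewank and A. Walther, *Evaluating Derivatives*, 2nd ed., SIAM, 2008.

[14] J. Han, W. Hu, J. Long, and Y. Zhao, *Deep Picard iteration for high-dimensional nonlinear PDEs*, 2024, arXiv:2409.08526.

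[15] P. Henry-Labordère, N. Oudjane, X. Tan, N. Touzi, and X. Warin, *Branching diffusion representation of semilinear PDEs and Monte Carlo approximation*, Ann. Inst. Henri Poincaré Probab. Stat., 55 (2019), pp. 184–210.

[16] B. Huge and A. Savine, *Differential machine learning*, 2020, arXiv:2005.02347.

[17] C. Huré, H. Pham, and X. Warin, *Deep backward schemes for high-dimensional nonlinear PDEs*, Math. Comp., 89 (2020), pp. 1547–1579.

[18] Y. Jia, D. Ouyang, H. Pham, and X. Y. Zhou, *A zeroth-order deep learning method for fully nonlinear parabolic partial differential equations with unknown coefficients*, 2026, arXiv:2606.24999.

[19] L. Kapllani and L. Teng, *A backward differential deep learning-based algorithm for solving high-dimensional nonlinear backward stochastic differential equations*, 2024, arXiv:2404.08456.

[20] L. Kapllani and L. Teng, *A forward differential deep learning-based algorithm for solving high-dimensional nonlinear backward stochastic differential equations*, 2024, arXiv:2408.05620.

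[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[22] W. Lefebvre, G. Loeper, and H. Pham, *Differential learning methods for solving fully nonlinear PDEs*, Digit. Finance, 5 (2023), pp. 183–229.

[23] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, *Hutch++: Optimal stochastic trace estimation*, in Symposium on Simplicity in Algorithms, SIAM, 2021, pp. 142–155.

[24] B. Negyesi, K. Andersson, and C. W. Oosterlee, *The One Step Malliavin scheme: new discretization of BSDEs implemented with deep learning regressions*, IMA J. Numer. Anal. (2024), drad092.

[25] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[26] R. Price, *A useful theorem for nonlinear devices having Gaussian inputs*, IRE Trans. Inform. Theory, 4 (1958), pp. 69–72.

[27] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proceedings of STOC, 2018.

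[28] F. Voigtlaender, *$L^p$ sampling numbers for the Fourier-analytic Barron space*, 2022, arXiv:2208.07605.

[29] K. Wimmer, Y. Wu, and P. Zhang, *Optimal query complexity for estimating the trace of a matrix*, in Proceedings of ICALP, 2014.

[30] O. Zahm, P. G. Constantine, C. Prieur, and Y. M. Marzouk, *Gradient-based dimension reduction of multivariate vector-valued functions*, SIAM J. Sci. Comput., 42 (2020), pp. A534–A558.
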